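# Limits to the advantage of diffusion dynamics over the Metropolis–Hastings algorithm in image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract** Descombes and Zhizhina proposed to restore noisy images by diffusion dynamics, and observed in simulations that it outruns the Metropolis–Hastings algorithm. We determine how large this advantage can be when both dynamics run in continuous time at a fixed temperature and are compared by their relaxation times. Let the grey levels and the data lie in an interval, and let the nearest-neighbour potential be any continuous nondecreasing function of the contrast. We prove an operator inequality between the two generators whose constants depend neither on the size of the image nor on the data. No convexity or mixing condition is assumed. For the Geman–Reynolds potential, as the diffusion amplitude $\sigma$ tends to zero, the largest possible gain has exact order $1/\sigma$ against uniform proposals and is bounded against proposals of width of order $\sigma$. For total variation the two orders are $\sigma^{-4}$ and $\sigma^{-2}$. Quantization changes the answer. For the Geman–Reynolds potential, constant mid-grey data and small $\sigma$, the Metropolis–Hastings algorithm on an even number of equally spaced levels has a relaxation time at least exponential in the side of the image, while that of the diffusion stays bounded.

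## 1 Introduction. Two dynamics for one Gibbs field.

In Bayesian image restoration the unknown picture is a configuration of a Gibbs field, and it is estimated by running a Markov process that preserves this field [1]. The classical processes change one pixel at a time. Descombes and Zhizhina [2] use a diffusion instead, with the edge-preserving potential of Geman and Reynolds [3]. Their practical conclusion, drawn from simulations, is that the diffusion schemes converge faster than the Metropolis–Hastings (MH) algorithm. We ask how far this can go. An image has many pixels, so the main question is whether the gain can grow with their number.

Earlier comparisons do not answer it. Gelfand and Mitter [4] obtain the diffusion as a small-step limit of MH chains, in fixed dimension and on bounded time intervals. Stroock and Zegarliński [5] connect both kinds of dynamics with Dobrushin–Shlosman mixing, which requires estimates uniform over volumes and boundary conditions. Ascolani, Lavenant and Zanella [6] give dimension-free rates per sweep for the Gibbs sampler under strong log-concavity, which edge-preserving models usually lack. Goyal, Deligiannidis and Kantas [7] start from a Poincaré or logarithmic Sobolev inequality without convexity, but lose powers of the dimension.

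We prove a comparison with no such loss. It holds for each individual Gibbs field and each observable. In particular, whether the relaxation time is bounded, polynomial or exponential in the size of the image, it has the same order for both dynamics. We also find the exact dependence on the temperature for the potential of [2] and for power potentials.

The proof conditions on a noisy copy of the configuration. This device comes from the proximal sampler [8] and from localization schemes [9]. For energies on $\mathbb R^m$ with bounded Hessian, a dimension-free bound on the gap of the Gibbs sampler can also be assembled from [6] and [8], although we have not seen this recorded. Here the noise has compact support, which puts the conditional field in Dobrushin's regime without any smoothness of the potential.

Our results concern the diffusion itself. They say nothing about its discretizations with large steps, or about the first few iterations from a given initial image.

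Sections 2 and 3 define the model and the dynamics. Section 4 contains the comparison theorem, and section 5 its consequences. Section 6 shows that the bounds are attained. Section 7 treats finitely many grey levels.

## 2 The model

Let $\Lambda=\{1,\dots,n\}^2$, $n\ge2$, $m=n^2$, and let $S=[0,s]$ be the space of grey levels. We write $|i-j|$ for the lattice distance. Given data $\theta\in S^\Lambda$ and parameters $\beta,\lambda,\sigma>0$, put

$$H(X)=\beta\sum_{\langle i,j\rangle}U(X_i-X_j)+\lambda\sum_i(X_i-\theta_i)^2,\qquad \mu(dX)\propto e^{-2H(X)/\sigma^2}dX,\quad X\in S^\Lambda. \tag{1}$$

The first sum runs over unordered pairs of neighbours. Throughout, $U:\mathbb R\to\mathbb R$ is continuous, even and nondecreasing on $[0,\infty)$. The potential used in [2] is

$$U(t)=-\frac1{1+t^2/d^2}. \tag{2}$$

Define

$$\omega(r)=\sup_{|t|\le s,\ |u|,|v|\le r}|U(t+u+v)-U(t+u)-U(t+v)+U(t)|.$$

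We call $r\in(0,s]$ *admissible* if

$$4\beta\,\omega(r)+2\lambda r^2\le\sigma^2. \tag{3}$$

All small $r$ are admissible, and the condition involves neither $n$ nor $\theta$. For (2) we have $\omega(r)\le2r^2/d^2$. Thus $r=\sigma/\sqrt\kappa$, with $\kappa=2\lambda+8\beta/d^2$, is admissible whenever it does not exceed $s$.

Norms and scalar products are those of $L^2(\mu)$. We write $X_{-i}$ for the configuration outside the pixel $i$, and $\pi_i$ for the conditional density of $X_i$ given $X_{-i}$.

## 3 The two dynamics

The diffusion is the reversible process with Dirichlet form

$$\mathcal E(f)=\frac{\sigma^2}2\int|\nabla f|^2d\mu,\qquad f\in H^1(S^\Lambda).$$

We denote its generator by $-A$. For smooth $U$ it solves $dX=-\nabla H\,dt+\sigma\,dW$ with reflection at the ends of $S$. We use reflection in place of the periodic continuation of [2] because the energy (1) is not periodic.

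In the MH dynamics each pixel is updated at rate 1, so a unit of time corresponds to one sweep. A value $z$ is proposed with a symmetric density $q(X_i,z)$, where $\int_Sq(x,z)dz\le1$ and the remaining mass means no move. It is accepted with probability $\min\{1,\pi_i(z)/\pi_i(X_i)\}$. The generator is $-M=-\sum_iM_i$, where

$$\langle f,M_if\rangle=\frac12\,\mathrm E\iint q(x,z)\min\{\pi_i(x),\pi_i(z)\}\,\big(f(x,X_{-i})-f(z,X_{-i})\big)^2dx\,dz. \tag{4}$$

The *uniform* proposal is $q=1/s$. The *local* proposal is $q(x,z)=(4r)^{-1}\mathbf 1\{|x-z|\le2r\}$. Since $I-M_i$ is a Markov operator reversible for $\pi_i$,

$$\langle f,M_if\rangle\le2\,\mathrm E\,\mathrm{Var}(f\mid X_{-i}). \tag{5}$$

Let $a_1\le a_2\le\dots$ and $b_1\le b_2\le\dots$ be the min–max values of $A$ and $M$ on functions of mean zero. The relaxation times are $1/a_1$ and $1/b_1$, and we call $a_1/b_1$ the *gain* of the diffusion.

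For the potential (2) these time scales reflect comparable work. An Euler iteration costs about one sweep, and for $n\ge3$ it is linearly unstable at a constant image once its step exceeds $2/\kappa$.

## 4 Comparison of the generators

**Theorem 1.** *Let $r$ be admissible, and suppose that $q(x,z)\ge q_0>0$ for all $x,z\in S$ with $|x-z|\le2r$. Put*

$$\tau=\frac{r^2}{2\pi^2\sigma^2},\qquad N=\frac{161}{q_0r}.$$

*Then for every $n$ and every $\theta\in S^\Lambda$,*

$$\tau A\,(I+\tau A)^{-1}\le N\,M \tag{6}$$

*as quadratic forms on $L^2(\mu)$.*

The operator $(I+\tau A)^{-1}$ runs the diffusion for an exponential time of mean $\tau$. So (6) bounds the effect of this run by that of $N$ sweeps. We have $N=644$ for the local proposal and $N=161s/r$ for the uniform one. For (2) and $r=\sigma/\sqrt\kappa$, the time $\tau=1/(2\pi^2\kappa)$ does not depend on the temperature.

For the proof, let $X$ have law $\mu$ and put $Y=X+\xi$. Here the $\xi_i$ are independent of each other and of $X$, with density

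$$\rho(t)=\frac2r\cos^2\frac{\pi t}r,\qquad|t|\le\frac r2.$$

Both operators in (6) are bounded, so it suffices to consider bounded functions $f=f(X)$.

### 4.1 From the diffusion to the noisy copy

**Lemma 1.** $\langle f,\tau A(I+\tau A)^{-1}f\rangle\le\mathrm E\,\mathrm{Var}(f\mid Y)$.

*Proof.* Put $g(Y)=\mathrm E(f\mid Y)$ and $\hat f(x)=\mathrm Eg(x+\xi)$. Since $\rho\in C^1(\mathbb R)$, the function $\hat f$ is $C^1$, and

$$\partial_i\hat f(x)=-\mathrm E\big[g(x+\xi)\,\rho'(\xi_i)/\rho(\xi_i)\big].$$

The variables $\rho'(\xi_i)/\rho(\xi_i)$ are independent and centred, with variance $4\pi^2/r^2$. Bessel's inequality gives

$$|\nabla\hat f(x)|^2\le\frac{4\pi^2}{r^2}\big(\mathrm Eg(x+\xi)^2-\hat f(x)^2\big).$$

Integrating, we get $\tau\mathcal E(\hat f)\le\mathrm Eg(Y)^2-\|\hat f\|^2$. Also $\langle f,\hat f\rangle=\mathrm E[f(X)g(Y)]=\mathrm Eg(Y)^2$. Hence

$$\|f-\hat f\|^2+\tau\mathcal E(\hat f)\le\|f\|^2-\mathrm Eg(Y)^2=\mathrm E\,\mathrm{Var}(f\mid Y).$$

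By the spectral theorem,

$$\langle f,\tau A(I+\tau A)^{-1}f\rangle=\min_{\varphi}\big(\|f-\varphi\|^2+\tau\mathcal E(\varphi)\big), \tag{7}$$

and the lemma follows. ∎

### 4.2 The conditional field

**Lemma 2.** $\mathrm E\,\mathrm{Var}(f\mid Y)\le2\sum_i\mathrm E\,\mathrm{Var}(f\mid X_{-i},Y)$.

*Proof.* Given $Y$, the configuration is a Gibbs field on a product of intervals of length at most $r$. Its pair interaction is unchanged.

Let a neighbour of $i$ move within its own interval. The logarithm of the conditional density of $X_i$ changes by a function $\psi$ whose oscillation is at most $2\beta\omega(r)/\sigma^2\le1/2$. Interpolate between the two densities by the factors $e^{t\psi}$, $0\le t\le1$. The derivative of the probability of an event $F$ is $\mathrm{Cov}(\mathbf 1_F,\psi)$, which has modulus at most $1/8$. So this probability changes by at most $1/8$.

This is Dobrushin's condition, and it is known to imply a Poincaré inequality [10]. We recall the argument. Let $E_i=\mathrm E(\,\cdot\mid X_{-i},Y)$ and $Q=m^{-1}\sum_iE_i$. Write $o_j(f)$ for the largest oscillation of $f$ in the coordinate $j$ on the product of intervals. Then $o_i(E_if)=0$, and

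$$o_j(E_if)\le o_j(f)+\tfrac18\mathbf 1\{|i-j|=1\}\,o_i(f),\qquad j\ne i.$$

Therefore $\sum_jo_j(Qf)\le(1-\frac1{2m})\sum_jo_j(f)$. If $f$ is conditionally centred, it follows that $\sup|Q^tf|=O((1-\frac1{2m})^t)$. Since $Q$ is self-adjoint for the conditional law, the spectral measure of $f$ has no mass above $1-\frac1{2m}$. Thus

$$\frac1{2m}\mathrm{Var}(f\mid Y)\le\mathrm E\big(f\,(I-Q)f\mid Y\big)=\frac1m\sum_i\mathrm E\big(\mathrm{Var}(f\mid X_{-i},Y)\mid Y\big).$$

It remains to take expectations. ∎

### 4.3 One pixel

Fix $i$ and $X_{-i}$. For $x\in S$ put

$$G(x)=\{z\in S:\ |z-x|\le r,\ \pi_i(z)\ge e^{-3}\pi_i(x)\}.$$

**Lemma 3.** *The set $G(x)$ has Lebesgue measure at least $r$. Moreover,*

$$\mathrm E\,\mathrm{Var}(f\mid X_{-i},Y)\le\frac{4e^3}{q_0r}\,\langle f,M_if\rangle.$$

*Proof.* On $S$ we have $\pi_i\propto e^{-V}$, where

$$V(x)=\frac2{\sigma^2}\Big(\lambda(x-\theta_i)^2+\beta\sum_{j:|j-i|=1}U(x-X_j)\Big),\qquad x\in\mathbb R.$$

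This function is nonincreasing on $(-\infty,0]$ and nondecreasing on $[s,\infty)$. By (3),

$$V(x+t)+V(x-t)\le2V(x)+2,\qquad x\in S,\ 0\le t\le r. \tag{8}$$

So for each $t\in[0,r]$ one of the points $x\pm t$ satisfies $V\le V(x)+1$. Such points form a set of measure at least $r$. If they all lie in $S$, the first claim holds.

Otherwise one of them lies outside $S$, say to the left; the other side is symmetric. Then $x<r$ and $V(0)\le V(x)+1$. By (8) at the point $0$ and the inequality $V(-t)\ge V(0)$, we have $V(t)\le V(0)+2$ on $[0,r]$. Hence $[0,r]\subset G(x)$, and the first claim holds again.

Now let $x,x'$ be two conditionally independent copies of $X_i$ given $(X_{-i},Y)$. Given $X_{-i}$ alone, the pair is exchangeable, has marginals $\pi_i$, and satisfies $|x-x'|\le r$. Let $x^*$ be the point of the pair with the larger density, or the larger point in case of a tie. Draw $z$ uniformly from $G(x^*)$. Suppressing $X_{-i}$ and using exchangeability, we obtain

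$$\mathrm E\,\mathrm{Var}(f\mid X_{-i},Y)=\tfrac12\mathrm E(f(x)-f(x'))^2\le2\,\mathrm E(f(x)-f(z))^2.$$

Almost surely $|x-z|\le2r$ and $\pi_i(z)\ge e^{-3}\pi_i(x)$. On this set the joint density of $(x,z)$ given $X_{-i}$ is at most

$$\frac{\pi_i(x)}r\le\frac{e^3}{q_0r}\,q(x,z)\min\{\pi_i(x),\pi_i(z)\}.$$

Comparison with (4) finishes the proof. ∎

Lemmas 1–3 give (6), because $8e^3<161$. Theorem 1 is proved.

**Remark.** The paper [2] also introduces reversible diffusions with a configuration-dependent matrix $B(X)$. If $B(X)\le I$, their Dirichlet forms are at most $\mathcal E$. By (7), inequality (6) holds for all of them.

## 5 Relaxation times and time averages

The expectation algorithm of [2] estimates a posterior mean by a time average. For a centred observable $f$, the asymptotic variances of this average under the two dynamics are $v_A(f)=2\langle f,A^{-1}f\rangle$ and $v_M(f)=2\langle f,M^{-1}f\rangle$.

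**Corollary 1.** *Under the assumptions of theorem 1, for all $l\ge1$ and all centred $f$,*

$$\frac1{b_l}\le N\Big(1+\frac1{\tau a_l}\Big),\qquad v_M(f)\le N\Big(2\|f\|^2+\frac{v_A(f)}\tau\Big). \tag{9}$$

*With $\Delta=U(s)-U(0)$, the gain satisfies*

$$\lambda\,e^{-8\beta\Delta/\sigma^2}\le\frac{a_1}{b_1}\le\frac{124\,N}\tau. \tag{10}$$

*Proof.* The first inequality in (9) follows from (6) and the min–max principle. Inversion reverses the order of positive operators, so $M^{-1}\le N(I+(\tau A)^{-1})$ on centred functions. This gives the second.

By lemma 3, $\pi_i\le e^3/r$. A density bounded by $K$ has variance at least $1/(12K^2)$, so $\mathrm{Var}\,X_i\ge r^2/(12e^6)$. Since $\mathcal E(X_i)=\sigma^2/2$, we get $\tau a_1\le3e^6/\pi^2<123$. Together with (9), this proves the upper bound in (10).

The lower bound is classical. The density $\pi_i$ is a Gaussian density of variance $\sigma^2/(4\lambda)$, restricted to $S$ and perturbed by a potential of oscillation at most $8\beta\Delta/\sigma^2$. The Brascamp–Lieb inequality and the perturbation argument of Holley and Stroock [11] give

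$$\sum_i\mathrm E\,\mathrm{Var}(f\mid X_{-i})\le\frac{e^{8\beta\Delta/\sigma^2}}{2\lambda}\,\mathcal E(f).$$

Now apply (5). ∎

Both bounds in (10) are independent of $n$ and $\theta$. In [2] the MH algorithm visits the pixels in sequence, and our lower bound on $b_1$ carries over to that order of updates. The argument follows the proof of the detectability lemma in [12].

**Proposition 1.** *With the uniform proposal, one sweep in any fixed order multiplies the squared norm of a centred function by at most $(1+b_1/25)^{-1}$.*

*Proof.* The kernel $\min\{\pi_i(x),\pi_i(z)\}$ is positive semidefinite, so $Q_i=I-M_i$ satisfies $0\le Q_i\le I$. Apply the $Q_i$ in turn to a centred $f$, and call the result $\tilde f$. Let $D_i$ be the decrease of the squared norm caused by $Q_i$.

Both $(I-Q_i)^2$ and $Q_iM_iQ_i$ are at most $I-Q_i^2$. Hence $Q_i$ moves the current function by at most $\sqrt{D_i}$, and leaves a function $g$ with $\|M_i^{1/2}g\|\le\sqrt{D_i}$. A later $Q_j$ with $|j-i|>1$ commutes with $M_i$ and cannot increase this quantity. A later $Q_j$ with $|j-i|=1$ increases it by at most $\sqrt{D_j}$.

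Thus $\langle\tilde f,M_i\tilde f\rangle\le5\sum_{|j-i|\le1}D_j$. Summing over $i$ gives $b_1\|\tilde f\|^2\le25(\|f\|^2-\|\tilde f\|^2)$. ∎

## 6 The largest possible gain

From now on $c,C>0$ denote constants depending only on $U,\beta,\lambda,s$. Take the largest admissible $r$. Let $R_{\rm unif}(\sigma)$ and $R_{\rm loc}(\sigma)$ be the suprema of $a_1/b_1$ over all $n\ge2$ and $\theta\in S^\Lambda$, for the uniform and the local proposal.

**Theorem 2.** *Fix $\beta,\lambda,s$ and let $\sigma\to0$.*

*1) For the potential (2) with any fixed $d>0$,*
$$R_{\rm unif}(\sigma)\asymp\sigma^{-1},\qquad R_{\rm loc}(\sigma)\asymp1.$$
*These orders are attained for every $n$ by all data with $\max\theta-\min\theta\le c$.*

*2) For $U(t)=|t|^p$ with $1\le p\le2$,*
$$R_{\rm unif}(\sigma)\asymp\sigma^{2-6/p},\qquad R_{\rm loc}(\sigma)\asymp\sigma^{2-4/p}.$$

*In both cases the lower bound for $R_{\rm loc}$ holds for every proposal.*

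The energy in part 1 is in general not convex, so we first need a gap for the diffusion that is uniform in $n$. We use Bochner's identity, as in the Witten Laplacian approach to lattice systems [13].

**Lemma 4.** *For the potential (2) there is $c>0$ such that $a_1\ge\lambda$ for all $n$, whenever $\sigma\le c$ and $\varepsilon:=\max\theta-\min\theta\le c$.*

*Proof.* Put $Z_i=X_i-\min\theta$ and $\zeta=\lambda d^2/(4\beta)$. Fix a pixel $j$ and consider the vector field

$$F_i=w_iZ_i,\qquad w_i=(1+\zeta)^{-|i-j|}.$$

Both $|F|$ and $\operatorname{div}F$ are at most $C$. For neighbours $i,l$ we have $|w_i-w_l|\le\zeta\min\{w_i,w_l\}$, so

$$(Z_i-Z_l)(F_i-F_l)=\frac{w_i+w_l}2(Z_i-Z_l)^2+\frac{w_i-w_l}2(Z_i^2-Z_l^2)\ge-\frac\zeta2(w_iZ_i^2+w_lZ_l^2).$$

Since $0\le U'(t)/t\le2/d^2$, it follows that

$$F\cdot\nabla H\ge\Big(2\lambda-\frac{4\beta\zeta}{d^2}\Big)\sum_iw_iZ_i^2-C\varepsilon\ge\lambda Z_j^2-C\varepsilon.$$

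The outward component of $F$ on the boundary of $S^\Lambda$ is nonnegative. For smooth $g$ the divergence theorem therefore gives

$$\int g^2F\cdot\nabla H\,d\mu\le\frac{\sigma^2}2\int\big(g^2\operatorname{div}F+2g\,F\cdot\nabla g\big)d\mu.$$

For $\sigma\le1$, the last two estimates and the Cauchy–Schwarz inequality yield

$$\int g^2Z_j^2\,d\mu\le C(\sigma+\varepsilon)\big(\|g\|^2+\mathcal E(g)\big),\qquad j\in\Lambda. \tag{11}$$

Let $f$ be a finite linear combination of the products $\prod_i\cos(\pi\nu_iX_i/s)$, $\nu_i\in\mathbb Z_{\ge0}$. These functions form a core for $A$, whose domain is the Neumann $H^2$ space of the cube. Two integrations by parts give

$$\frac2{\sigma^2}\|Af\|^2=\sum_i\mathcal E(\partial_if)+\int\nabla f\cdot\nabla^2H\,\nabla f\,d\mu. \tag{12}$$

There are no boundary terms, because $\partial_if$ and its tangential derivatives vanish on the faces $X_i\in\{0,s\}$. From $U''(t)\ge-6t^2/d^4$ we get

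$$\nabla f\cdot\nabla^2H\,\nabla f\ge2\lambda|\nabla f|^2-C\sum_i(\partial_if)^2\sum_{|j-i|\le1}Z_j^2.$$

Apply (11) with $g=\partial_if$. If $\sigma+\varepsilon$ is small, the right side of (12) is at least $\lambda\int|\nabla f|^2d\mu$. So $\|Af\|^2\ge\lambda\mathcal E(f)$ on a core, and $a_1\ge\lambda$. ∎

*Proof of theorem 2.* By (10), $R_{\rm unif}\le C\sigma^2/r^3$ and $R_{\rm loc}\le C\sigma^2/r^2$. For (2) we have $r\ge c\sigma$. For $|t|^p$, homogeneity gives $\omega(r)\le Cr^p$, so $r\ge c\sigma^{2/p}$. This proves all the upper bounds.

*Lower bounds in part 1.* Take data as in lemma 4, so that $a_1\ge\lambda$. Let $x_0$ be a median of $X_j$, and put $f=\operatorname{sign}(X_j-x_0)$. This function is centred, has norm 1 and depends on one pixel. By (5), $b_1\le2$ for every proposal, so $a_1/b_1\ge\lambda/2$.

For the uniform proposal, bound the minimum in (4) by the density at whichever point is farther from $x_0$:

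$$b_1\le\frac4s\,\mathrm E\iint_{x<x_0<z}\min\{\pi_j(x),\pi_j(z)\}\,dx\,dz\le\frac4s\,\mathrm E|X_j-x_0|\le\frac4s\sqrt{\mathrm{Var}\,X_j}.$$

Since $\mathrm{Var}\,X_j\le\sigma^2/(2a_1)$, we obtain $a_1/b_1\ge s\lambda^{3/2}/(3\sigma)$.

*Lower bounds in part 2.* Here $U$ is convex, and the Brascamp–Lieb inequality gives $a_1\ge2\lambda$. Take $n=2$ and $\theta\equiv s/2$. Let $\bar X$ be the mean grey level, and put $W_i=X_i-\bar X$.

First consider the density (1) on all of $\mathbb R^4$. There $\bar X$ is Gaussian with variance $\sigma^2/(16\lambda)$ and is independent of $W$. On the zero-sum subspace, the vector $\sigma^{-2/p}W$ has density proportional to

$$\exp\Big(-2\lambda\sigma^{4/p-2}|w|^2-2\beta\sum_{\langle i,j\rangle}|w_i-w_j|^p\Big).$$

Its moments are bounded uniformly in $\sigma\le1$. The measure $\mu$ is obtained by conditioning on $S^\Lambda$, whose probability tends to 1. So under $\mu$,

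$$\mathrm{Var}\,\bar X\ge c\sigma^2,\qquad\mathrm E|W|^2\le C\sigma^{4/p},\qquad\mathrm E|W|^3\le C\sigma^{6/p}.$$

Let $j$ be a neighbour of $i$. For any proposal, (5) gives $\langle\bar X,M_i\bar X\rangle\le C\,\mathrm E(X_i-X_j)^2$. Hence $b_1\le C\sigma^{4/p-2}$. For the uniform proposal, bound the minimum in (4) by the density at the point farther from $X_j$. This gives $\langle\bar X,M_i\bar X\rangle\le C\,\mathrm E|X_i-X_j|^3$, and hence $b_1\le C\sigma^{6/p-2}$. ∎

**Remark.** The constant in the logarithmic cooling schedule of a diffusion is governed by the exponential rate at which its gap vanishes [14]. For the potential (2), theorem 2 shows that this rate is never smaller than the corresponding rate of the MH dynamics, with either proposal.

## 7 Finitely many grey levels

The MH algorithm is described in [2] on a finite set of levels. Let $S_k=\{0,h,2h,\dots,s\}$ with $h=s/(k-1)$, and let $\mu_k\propto e^{-2H/\sigma^2}$ on $S_k^\Lambda$. Denote by $b_1^{(k)}$ the gap of the MH dynamics for $\mu_k$, with an arbitrary symmetric proposal and rate 1 at each pixel. The two dynamics now have different invariant measures, and the gain is no longer bounded in $n$.

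**Theorem 3.** *Let $U$ be the potential (2), let $k$ be even, and let $\theta\equiv s/2$. There is $c=c(\beta,\lambda,d,s)>0$ such that for all $\sigma\le ch$ and $n\ge8$,*

$$a_1\ge\lambda,\qquad b_1^{(k)}\le\exp(-c\,nh^2/\sigma^2).$$

*Proof.* The first bound is lemma 4. For the second we find an Ising model inside $\mu_k$ and apply the standard contour bottleneck [15, 16].

Write $X_i-s/2=\eta_iy_i$, with $\eta_i=\pm1$ and $h/2\le y_i\le s/2$. Given $y$, the signs form an Ising ferromagnet with free boundary and no external field. A disagreement on the edge $\langle i,j\rangle$ costs the energy

$$\beta\big(U(y_i+y_j)-U(y_i-y_j)\big)\ge\frac{\beta d^2h^2}{(d^2+s^2)^2}=:J,$$

because $y_i+y_j\ge|y_i-y_j|+h$ and $U'(t)\ge2td^2/(d^2+s^2)^2$ on $[0,s]$.

Put $\gamma=e^{-2J/\sigma^2}$. In the random-cluster coupling [17], every edge with disagreeing signs is closed. Each edge is closed with conditional probability at most $2\gamma$, given the other edges. So any prescribed $t$ edges all disagree with probability at most $(2\gamma)^t$.

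Suppose that $\Lambda$ has both a left–right and a top–bottom crossing by edges with agreeing signs. Crossings in different directions intersect, so they all carry one sign. Let $f(X)$ be this sign, and put $f(X)=0$ for the other configurations. By symmetry, $f$ is centred.

Let $B_i$ be the event that in at least one direction there is no such crossing that avoids $i$. Outside $B_i$ we have $|f|=1$, and changing $X_i$ does not change $f$. On $B_i$, planar duality gives a self-avoiding dual path across $\Lambda$ of some length $t\ge n$, all but at most four of whose edges cross disagreements. There are at most $2n3^t$ such paths. For $6\gamma\le1/2$ this gives

$$\mu_k(B_i)\le2n\sum_{t\ge n}3^t(2\gamma)^{t-4}\le324\,n\,(6\gamma)^{n-4}.$$

The Dirichlet form of $f$ is at most $2\sum_i\mu_k(B_i)$, and its variance is at least $1-\mu_k(B_i)$. If $\gamma$ is below an absolute constant and $n\ge8$, we conclude that

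$$b_1^{(k)}\le1296\,n^3(6\gamma)^{n/2}\le\gamma^{n/4}.$$

The condition $\sigma\le ch$ makes $\gamma$ this small. ∎

The slow mode here is the choice between rounding the whole image up and rounding it down, so it need not spoil the picture. By (10), with real grey levels the two relaxation times have the same order in $n$ for all data. The exponential gain in theorem 3 is therefore due to quantization.

## References

[1] *Geman S., Geman D.* Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images // IEEE Trans. Pattern Anal. Machine Intelligence. 1984. V. 6. P. 721–741.

[2] *Descombes X., Zhizhina E.* Gibbs fields approaches in image processing problems.

[3] *Geman D., Reynolds G.* Constrained restoration and the recovery of discontinuities // IEEE Trans. Pattern Anal. Machine Intelligence. 1992. V. 14. P. 367–383.

[4] *Gelfand S.B., Mitter S.K.* Weak convergence of Markov chain sampling methods and annealing algorithms to diffusions // J. Optim. Theory Appl. 1991. V. 68.

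[5] *Stroock D.W., Zegarliński B.* The equivalence of the logarithmic Sobolev inequality and the Dobrushin–Shlosman mixing condition // Comm. Math. Phys. 1992. V. 144.

[6] *Ascolani F., Lavenant H., Zanella G.* Entropy contraction of the Gibbs sampler under log-concavity. Preprint, 2024.

[7] *Goyal A., Deligiannidis G., Kantas N.* Mixing time bounds for the Gibbs sampler under isoperimetry. Preprint, 2025.

[8] *Chen Y., Chewi S., Salim A., Wibisono A.* Improved analysis for a proximal algorithm for sampling // Proc. COLT. 2022.

[9] *Chen Y., Eldan R.* Localization schemes: a framework for proving mixing bounds for Markov chains // Proc. FOCS. 2022.

[10] *Wu L.* Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition // Ann. Probab. 2006. V. 34.

[11] *Holley R., Stroock D.* Logarithmic Sobolev inequalities and stochastic Ising models // J. Stat. Phys. 1987. V. 46.

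[12] *Anshu A., Arad I., Vidick T.* Simple proof of the detectability lemma and spectral gap amplification // Phys. Rev. B. 2016. V. 93.

[13] *Helffer B.* Remarks on decay of correlations and Witten Laplacians, Brascamp–Lieb inequalities and semiclassical limit // J. Funct. Anal. 1998. V. 155.

[14] *Holley R., Kusuoka S., Stroock D.* Asymptotics of the spectral gap with applications to the theory of simulated annealing // J. Funct. Anal. 1989. V. 83.

[15] *Thomas L.E.* Bound on the mass gap for finite volume stochastic Ising models at low temperature // Comm. Math. Phys. 1989. V. 126.

[16] *Randall D.* Slow mixing of Glauber dynamics via topological obstructions // Proc. SODA. 2006.

[17] *Grimmett G.* The Random-Cluster Model. Berlin: Springer, 2006.
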